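\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,framed,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\el}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\alc}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}\xspace}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}\xspace}
\newcommand{\tup}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Existence of minimal unifiers is undecidable\\ in the description logic \flbot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unifier is minimal if no other unifier assigns weaker concepts to the variables.
In the description logics \flo and \el, every solvable unification problem has a minimal unifier.
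We show that in \flbot, which adds the bottom concept to \flo, the existence of a minimal unifier is undecidable, already for solvable problems with two role names and no constants.
In fact, every recursively enumerable set of numbers, coded in unary, is the set of values that one variable takes in the minimal unifiers of such a problem.
With one role name, existence is decidable.
For any number of role names and constants, minimality of a given unifier can be tested in polynomial time.
\end{abstract}

\section{Introduction}

Description Logics (DLs) are languages for writing down the concepts of an ontology.
When several people develop one ontology, they may describe the same notion twice in different terms.
Baader and Narendran \cite{BN} introduced unification of concepts as a way to detect this.
Some concept names are regarded as variables, and one looks for definitions of these names under which given subsumptions hold.

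A unifier is thus a proposal for new definitions, and it should not assert more than the problem requires.
It is called \emph{minimal} if its definitions cannot be weakened, with respect to subsumption, to those of another unifier.
This requirement matters especially in \flbot, the logic of conjunction, value restrictions, $\top$ and $\bot$.
Here one can often solve a problem by declaring concepts unsatisfiable, which is seldom what the user intends.

For example, let \texttt{Of\_human\_descent} be a variable, and require
\begin{itemize}
\item \texttt{Of\_human\_descent} $\sqsubseteq$ \texttt{Human},
\item \texttt{Of\_human\_descent} $\sqsubseteq\forall$\texttt{has\_parent.Of\_human\_descent}.
\end{itemize}
One unifier defines the variable as $\bot$.
A weaker one defines it as a human without parents, a still weaker one as a human whose parents are humans without parents, and so on.
None is minimal.
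This paper asks whether one can recognize the problems that do have a minimal unifier.

In the two best understood DLs, this question is the same as unifiability.
An \flo-concept has only finitely many subsumers up to equivalence, so every \flo-unifier can be weakened to a minimal one.
Every solvable \el-problem has a minimal unifier too, and the proof that \el-unification is in NP rests on this fact \cite{BM}.
The cost of computing minimal \el-unifiers was studied by Baader, Borgwardt and Morawska \cite{BBM}.
We take our notion of minimality from these two papers.

For \flbot, Morawska and Marzec \cite{MM} presented an exponential-time unification algorithm, which constructs unifiers of at most exponential role depth.
Their completeness proof works with a unifier of minimal \emph{size}, and every solvable problem has one.
Minimality with respect to subsumption behaves differently: up to renaming, the problem above is a subproblem of their first example.
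To our knowledge, the existence of minimal \flbot-unifiers has not been studied.

We show that it is undecidable, even for solvable problems with two role names and no constants.
The minimal unifiers of such problems can represent every recursively enumerable (r.e.) set, and no computable function bounds the role depth that they may need.
On the other hand, a given unifier can be tested for minimality in polynomial time, and with one role name the existence problem is decidable.
Undecidability of unification itself is known for Boolean DLs: for extensions of \alc \cite{WZ} and, by a recent preprint, for \alc \cite{Paw}.
Those reductions use Boolean connectives, which \flbot lacks.
Our proofs depend neither on them nor on the algorithm of \cite{MM}.

Sections~\ref{s:logic} and~\ref{s:problem} define the logic and the problem, and Section~\ref{s:test} gives the minimality test.
The reduction is outlined in Section~\ref{s:overview} and constructed in Sections~\ref{s:rules}--\ref{s:machine}.
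Sections~\ref{s:sound} and~\ref{s:complete} prove it correct.
Section~\ref{s:undec} draws the consequences and treats one role name, and Section~\ref{s:concl} lists open questions.

\section{The description logic \flbot}\label{s:logic}

We follow the terminology of \cite{MM}.
Fix a finite set $\mathbf R$ of role names and a finite set of concept names, the latter divided into \emph{constants} $\mathbf C$ and \emph{variables}.
Concepts are given by
\[
C ::= A \mid \top \mid \bot \mid C\sqcap C \mid \forall r.C,
\]
where $A$ is a concept name and $r\in\mathbf R$.
Subsumption $\sqsubseteq$ and equivalence $\equiv$ have their usual meaning, and we identify equivalent concepts.
A concept without variables is \emph{ground}.

For $v=r_1\cdots r_n\in\mathbf R^*$ we abbreviate $\forall r_1.\cdots\forall r_n.C$ by $\forall v.C$.
A \emph{particle} is a concept $\forall v.A$, where $A$ is a concept name or $\bot$.
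Every concept can be rewritten in polynomial time as a conjunction of particles, its \emph{normal form}, which we treat as a set.
The particle $\forall v.\bot$ is a \emph{prefix} of each particle $\forall vz.A$ other than itself, where $z\in\mathbf R^*$.
A normal form is \emph{reduced} if none of its particles is a prefix of another.

\begin{lemma}[Subsumption, {\cite[Lemma 1]{MM}}]\label{l:sub}
For $C,D$ in normal form, $C\sqsubseteq D$ if and only if every particle of $D$ belongs to $C$ or has a prefix in $C$.
\end{lemma}

For a ground concept $C$, let $[C]$ be the set of all ground particles that subsume $C$.
By Lemma~\ref{l:sub}, $C\sqsubseteq D$ holds exactly when $[D]\subseteq[C]$.
The set $[\bot]$ contains all ground particles, and
\begin{equation}\label{e:hom}
[\top]=\emptyset,\quad [A]=\{A\},\quad [C\sqcap D]=[C]\cup[D],\quad
[\forall r.C]=\{\forall r.P\mid P\in[C]\}
\end{equation}
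for constants $A$ and ground concepts $C,D$.

For a set $K$ of ground particles, let $K^+$ be the set of ground particles that have a prefix in $K$.
The operation $K\mapsto K^+$ commutes with union and with prepending $\forall r$.
We call $K$ \emph{closed} if $K^+\subseteq K$.
Each $[C]$ is closed, and the finite set $[C]\setminus[C]^+$ is the reduced normal form of $C$.

\section{Minimal unifier problem}\label{s:problem}

A \emph{unification problem} $\Gamma$ is a finite set of \emph{goal subsumptions} $C\sqsubseteq^? D$.
It is \emph{pure} if it contains no constants.
A \emph{unifier} of $\Gamma$ is a substitution $\gamma$ of ground concepts for the variables of $\Gamma$ such that $\gamma(C)\sqsubseteq\gamma(D)$ for all its goal subsumptions.

\begin{definition}[Minimal unifier]
We write $\delta\preceq\gamma$ if $\gamma(X)\sqsubseteq\delta(X)$, that is $[\delta(X)]\subseteq[\gamma(X)]$, for every variable $X$ of $\Gamma$.
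We write $\delta\prec\gamma$ if moreover $\delta\ne\gamma$.
A unifier $\gamma$ is \emph{minimal} if there is no unifier $\delta\prec\gamma$.
\end{definition}

\noindent\textbf{The minimal unifier problem}\\
\textbf{Input:} an \flbot-unification problem $\Gamma$.\\
\textbf{Output:} ``Yes'' if $\Gamma$ has a minimal unifier, and ``No'' otherwise.

\medskip
Suppose that we delete from a unifier all particles that mention a role name or constant not occurring in $\Gamma$.
By Lemma~\ref{l:sub} the result is again a unifier, and it is below the original one in $\preceq$.
Hence the minimal unifiers of $\Gamma$ do not depend on which additional symbols are available.
For the same reason, admitting non-ground unifiers would not change them.

\begin{example}\label{x:chain}
Let $\Gamma=\{X\sqsubseteq^?A,\ X\sqsubseteq^?\forall r.X\}$, the problem $\Gamma_A$ of \cite[Example 1]{MM}.
For every unifier $\gamma$, the set $[\gamma(X)]$ contains all $\forall r^i.A$, so $\gamma(X)$ contains a particle ending in $\bot$.
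The unifiers over $r$ and $A$ are therefore
\[
\gamma_n(X)=A\sqcap\forall r.A\sqcap\dots\sqcap\forall r^{n-1}.A\sqcap\forall r^n.\bot\qquad(n\ge0).
\]
Since $\gamma_{n+1}\prec\gamma_n$, there is no minimal unifier.
\end{example}

Our main result is the following. Its proof is completed in Section~\ref{s:undec}.

\begin{theorem}\label{t:main}
From a machine accepting an r.e.\ set $L\subseteq\mathbb N$, one can compute a unifiable pure problem $\Gamma_L$ with two role names $r,s$ and with a variable $J$ such that
\[
\{\gamma(J)\mid \gamma\text{ is a minimal unifier of }\Gamma_L\}
=\{\forall r^nss.\bot\mid n\in L\}.
\]
\end{theorem}

\section{Testing minimality}\label{s:test}

A \emph{generalized unifier} $T$ of $\Gamma$ assigns an arbitrary closed set to each variable, so that $T(D)\subseteq T(C)$ for every $C\sqsubseteq^?D$ in $\Gamma$.
Here $T$ is extended to concepts by $T(\bot)=[\bot]$ and the equations~\eqref{e:hom}.
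Informally, infinite conjunctions are now allowed.
Every unifier $\gamma$ yields the generalized unifier $X\mapsto[\gamma(X)]$.

The next lemma turns any infinite weakening of a unifier into a finite one.

\begin{lemma}[Truncation]\label{l:trunc}
Let $\gamma$ be a unifier and $T$ a generalized unifier of $\Gamma$.
Assume that $T(X)\subseteq[\gamma(X)]$ for all $X$ and that one of these inclusions is strict.
Then there is a unifier $\delta\prec\gamma$ with $[\delta(X)]=T(X)\cup[\gamma(X)]^+$ for all $X$.
\end{lemma}

\begin{proof}
Let each $\gamma(X)$ be reduced.
Let $\delta(X)$ consist of the particles of $\gamma(X)$ that lie in $T(X)$, together with all $\forall vr.\bot$ and $\forall v.A$ such that $\forall v.\bot\in\gamma(X)$, $r\in\mathbf R$ and $A\in\mathbf C$.
Then $[\delta(X)]=T(X)\cup[\gamma(X)]^+$.

By induction on $C$ we obtain
\[
[\delta(C)]=T(C)\cup[\gamma(C)]^+ .
\]
Indeed, for $\top$, $\bot$ and constants this holds because $[C]$ is closed, and the induction steps hold because $K\mapsto K^+$ commutes with union and with $\forall r$.
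For $C\sqsubseteq^?D$ in $\Gamma$ we have $T(D)\subseteq T(C)$ and $[\gamma(D)]^+\subseteq[\gamma(C)]^+$.
Hence $\delta$ is a unifier, and clearly $\delta\preceq\gamma$.

Choose $X$ with $T(X)\neq[\gamma(X)]$.
Since $T(X)$ is closed, it misses a particle of $\gamma(X)$.
This particle is not in $[\gamma(X)]^+$ either, so $\delta\ne\gamma$.
\end{proof}

\begin{theorem}\label{t:test}
Given $\Gamma$ and a unifier $\gamma$ of $\Gamma$, one can decide whether $\gamma$ is minimal in time polynomial in the sizes of $\Gamma$ and $\gamma$.
\end{theorem}

\begin{proof}
We may assume that all concepts are in reduced normal form and that the right side of each goal subsumption is a single particle.
Take a propositional variable $y_{X,P}$ for each $X$ and each $P\in\gamma(X)$.
As in the previous proof, every valuation $\nu$ determines a substitution $\gamma_\nu$ with
\[
[\gamma_\nu(X)]=[\gamma(X)]^+\cup\{P\in\gamma(X)\mid \nu(y_{X,P})=1\}.
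\]
By Lemma~\ref{l:trunc}, $\gamma$ is not minimal if and only if $\gamma_\nu$ is a unifier for some $\nu$ that takes the value $0$.

Induction on $C$ gives $[\gamma(C)]^+\subseteq[\gamma_\nu(C)]\subseteq[\gamma(C)]$.
For $C\sqsubseteq^?D$ in $\Gamma$ we thus have $[\gamma(D)]^+\subseteq[\gamma(C)]^+\subseteq[\gamma_\nu(C)]$.
So $\gamma_\nu$ solves this subsumption exactly when, for each particle $P$ of the reduced form of $\gamma(D)$,
\[
P\in[\gamma_\nu(D)]\ \Longrightarrow\ \bigvee_{P'\in C}P\in[\gamma_\nu(P')].
\]
Since $D$ and the $P'$ are particles, each membership statement here is true, false, or equivalent to one propositional variable, and we can find out which in polynomial time.

We obtain a polynomial-size set $\Phi$ of clauses, each with at most one negative literal.
It remains to test $\Phi\cup\{\neg y\}$ for satisfiability, for each propositional variable $y$.
After exchanging the truth values these are Horn satisfiability problems, which are solvable in polynomial time.
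\end{proof}

\section{Overview of the reduction}\label{s:overview}

From now until Section~\ref{s:undec}, all problems are pure.
As in \cite{BN,BK}, we regard concepts as languages of role strings.
A value restriction adds a letter on the left of a word, while the languages that come from $\bot$ are closed under adding letters on the right.
The reduction has three stages.

\begin{enumerate}
\item We introduce \emph{rule systems}, a convenient notation for pure problems.

\item We attach to a rule system a \emph{monitor}, a finite automaton that writes a word from right to left and can test whether this word belongs to the value of a variable.
We show that minimality can force the monitor to write only finitely many words.
If it writes infinitely many, then a copy of the descending chain of Example~\ref{x:chain} becomes available.

\item We let a monitor simulate a counter machine, writing counter values as blocks of letters.
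A finite automaton cannot copy a block, so the solution must tell it where the copy ends.
The monitor checks this advice by writing the same blocks over and over.
Wrong advice lets it continue forever.
With correct advice, it can continue only along a strictly monotone sequence of bounded numbers.
\end{enumerate}

\section{Rule systems}\label{s:rules}

Let $\Sigma=\{a,b,c\}$.
An \emph{ideal} is a language $K\subseteq\Sigma^*$ with $K\Sigma^*=K$.
It is \emph{generated} by $G$ if $K=G\Sigma^*$.
It is finitely generated exactly when only finitely many of its words have no proper prefix in it.
If we identify $\forall w.\bot$ with $w$, then over the role names $\Sigma$ and without constants, the closed sets are the ideals and the sets $[C]$ are the finitely generated ideals.

\begin{definition}[Rule system]
A \emph{rule system} $\Delta$ is a finite set of \emph{start facts} $X(x)$, where $x\in\Sigma$, and of \emph{rules}
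\[
X(uw)\to Y_1(v_1w)\vee\dots\vee Y_n(v_nw),\qquad u,v_1,\dots,v_n\in\Sigma\cup\{\varepsilon\}.
\]
A \emph{generalized solution} $S$ assigns to each variable $X$ an ideal $S(X)$ with $\varepsilon\notin S(X)$, so that the start facts hold and the rules hold for all $w\in\Sigma^*$.
Here $X(z)$ is read as $z\in S(X)$.
We call $S$ a \emph{solution} if all $S(X)$ are finitely generated.
A \emph{minimal solution} is minimal among the solutions under componentwise inclusion.
\end{definition}

It suffices to check a rule when $uw$ belongs to a chosen generating set of $S(X)$.
Indeed, let $uw=gz$ with $g$ in that set.
As $g\neq\varepsilon$, we have $g=ug'$ and $w=g'z$, and $v_ig'\in S(Y_i)$ implies $v_iw\in S(Y_i)$.
We refer to this as \emph{checking on generators}.

Let $\kappa:\Sigma^*\to\{r,s\}^*$ be the homomorphism with $\kappa(a)=r$, $\kappa(b)=ss$ and $\kappa(c)=sr$.
These three words form a prefix code.

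\begin{lemma}[Translation]\label{l:trans}
Let $\Delta$ be a rule system.
\begin{enumerate}
\item No generalized solution of $\Delta$ is properly contained in a minimal solution.
\item One can compute a pure problem $\Gamma_\Delta$ with role names $r,s$ that is unifiable if $\Delta$ has a solution.
Its minimal unifiers $\gamma$ correspond bijectively to the minimal solutions $S$ of $\Delta$, with $[\gamma(X)]=\kappa(S(X))\{r,s\}^*$ for each variable $X$ of $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a problem $\Gamma'$ with role names $\Sigma$, using decomposition variables $X^a,X^b,X^c$ as in \cite{MM}.
Put $X^\varepsilon=X$.
The problem contains
\begin{itemize}
\item both directions of $X\equiv\forall a.X^a\sqcap\forall b.X^b\sqcap\forall c.X^c$, for each variable $X$ of $\Delta$;
\item $X^x\sqsubseteq^?\bot$, for each start fact $X(x)$;
\item $Y_1^{v_1}\sqcap\dots\sqcap Y_n^{v_n}\sqsubseteq^?X^u$, for each rule.
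\end{itemize}
The first item says that $\varepsilon\notin S(X)$ and $S(X^x)=\{w\mid xw\in S(X)\}$.
This set is an ideal, it depends monotonically on $S(X)$, and it is finitely generated if $S(X)$ is.
The other two items then express the start facts and rules.
So forgetting the decomposition variables is an order isomorphism from the generalized unifiers of $\Gamma'$ to the generalized solutions of $\Delta$, under which unifiers correspond to solutions.
Part~1 now follows from Lemma~\ref{l:trunc}.

Obtain $\Gamma_\Delta$ from $\Gamma'$ by replacing each $\forall x$ with $\forall\kappa(x)$.
For ideals $K$ over $\Sigma$ and $K'$ over $\{r,s\}$, put
\[
\iota(K)=\kappa(K)\{r,s\}^*,\qquad \rho(K')=\kappa^{-1}(K').
\]
Both maps preserve unions, the empty ideal and the full ideal.
Both preserve finite generation; for $\rho$, note that if $K'$ is generated by words of length at most $N$, then so is $\rho(K')$.
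Since $\kappa(\Sigma)$ is a prefix code,
\[
\iota(xK)=\kappa(x)\iota(K),\quad \rho(\kappa(x)K')=x\rho(K'),\quad
\rho\iota(K)=K,\quad \iota\rho(K')\subseteq K'.
\]
Thus $\iota$ maps unifiers of $\Gamma'$ to unifiers of $\Gamma_\Delta$, $\rho$ maps unifiers in the opposite direction, and both are monotone.

Let $\gamma'$ be minimal for $\Gamma'$, and let $\delta\preceq\iota\gamma'$ be a unifier.
Then $\rho\delta=\gamma'$, so $\iota\gamma'=\iota\rho\delta\preceq\delta$.
Hence $\iota\gamma'$ is minimal.
Conversely, let $\gamma$ be minimal for $\Gamma_\Delta$.
Then $\gamma=\iota\rho\gamma$.
Any unifier $\gamma'\preceq\rho\gamma$ satisfies $\iota\gamma'=\gamma$ and therefore $\gamma'=\rho\gamma$.
Hence $\rho\gamma$ is minimal, which proves part~2.
\end{proof}

\section{Monitors}\label{s:monitors}

In this section $\Delta_0$ is an arbitrary rule system.
A \emph{test} $\tau$ is an expression $X?$ or $X^a?$, where $X$ is a variable of $\Delta_0$.
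We write $\tau(w)$ for $X(w)$ or $X(aw)$, respectively.
The words in $\{a,b\}^*c$ are called \emph{main words}.
No main word is a proper prefix of another.

\begin{definition}[Monitor]
A \emph{monitor} is a nondeterministic finite automaton with an initial state $p_0$, whose transitions are labeled by $a$, $b$, $\varepsilon$ or a test.
Under a solution $S$ it runs on configurations $(p,w)$, starting from $(p_0,c)$.
\begin{itemize}
\item A transition $p\xrightarrow{x}p'$ with $x\in\{a,b,\varepsilon\}$ leads from $(p,w)$ to $(p',xw)$.
\item A transition $p\xrightarrow{\tau}p'$ leads from $(p,w)$ to $(p',w)$, provided that $\tau(w)$ holds in $S$.
\end{itemize}
The monitor is \emph{bounded under} $S$ if only finitely many configurations are reachable.
\end{definition}

Given a monitor, let $\Delta$ be $\Delta_0$ together with the facts and rules of Figure~\ref{f:bound}.
The variables $F$, $B$, $Z$, $O_p$ (one for each state) and $N_\tau$ (one for each test of the monitor) are new.
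The rule in (B1) abbreviates the finitely many rules obtained by bringing its right side into conjunctive normal form.

\begin{figure}[ht]
\begin{framed}
\begin{itemize}
\item[(B1)] $F(c)$;\quad $F(w)\to B(w)\vee F(aw)\vee F(bw)\vee\bigvee_\tau\bigl(\tau(w)\wedge N_\tau(w)\bigr)$.
\item[(B2)] $B(aw)\to B(w)$;\quad $B(bw)\to B(w)$;\quad $B(w)\to F(w)$.
\item[(B3)] $B(cw)\to O_{p_0}(cw)$;\quad $O_p(w)\to B(w)$ for every state $p$.
\item[(B4)] $O_p(w)\to O_{p'}(xw)$ for every $p\xrightarrow{x}p'$ with $x\in\{a,b,\varepsilon\}$;\\
$O_p(w)\to O_{p'}(w)\vee N_\tau(w)$ for every $p\xrightarrow{\tau}p'$ with a test $\tau$.
\item[(B5)] $Z(c)$;\quad $Z(w)\to Z(aw)$;\quad $B(cw)\to Z(aw)$.
\end{itemize}
\end{framed}
\caption{Rules that enforce boundedness}\label{f:bound}
\end{figure}

The variables $O_p$ record reachable configurations, and $N_\tau(w)$ is a claim that $\tau$ fails at $w$.
We call $w$ a \emph{conflict} of $S$ if both $\tau(w)$ and $N_\tau(w)$ hold in $S$ for some $\tau$.
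The variable $F$ searches for a conflict.
An unsuccessful search forces $B(c)$, which in turn makes every search path through $B$ available to smaller solutions.
This is a form of the saturation technique from disjunctive logic programming \cite{EG}.
Finally, $Z$ behaves like the variable of Example~\ref{x:chain}, and $B(c)$ stops its descent.

\begin{theorem}\label{t:monitor}
The restrictions of the minimal solutions of $\Delta$ to the variables of $\Delta_0$ are exactly the minimal solutions of $\Delta_0$ under which the monitor is bounded.
\end{theorem}

The two inclusions are proved in the following lemmas.

\begin{lemma}[Soundness of the rules]
If $S$ is a minimal solution of $\Delta$, then the monitor is bounded under $S$, and the restriction of $S$ is a minimal solution of $\Delta_0$.
\end{lemma}

\begin{proof}
An \emph{escape} is a set $\Pi\subseteq S(F)$ of main words such that $c\in\Pi$ and every $w\in\Pi$ is a conflict or satisfies $aw\in\Pi$ or $bw\in\Pi$.

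\emph{There is no escape.}
Given an escape $\Pi$, change $S$ to $S'$ by putting
\[
S'(F)=\Pi\Sigma^*,\qquad S'(B)=S'(O_p)=\emptyset\ \text{ for all }p,\qquad S'(Z)=a^*c\,\Sigma^*.
\]
The rules of $\Delta_0$ are unaffected.
Checking on generators verifies (B1), and the first two items of (B5) hold.
All the remaining rules have an empty variable on the left.
So $S'$ is a generalized solution.
By (B5), $S'(Z)\subseteq S(Z)$, and thus $S'\subseteq S$.
The inclusion is proper, because $S'(Z)$ is not finitely generated.
This contradicts Lemma~\ref{l:trans}(1).

\emph{The word $c$ lies in $S(B)$.}
Otherwise, by (B2), $S(B)$ contains no main word.
By (B1), the main words in $S(F)$ then form an escape.

\emph{No main word in $S(B)$ is a conflict.}
Otherwise its non-empty suffixes, which lie in $S(F)$ by (B2), form an escape.

\emph{The monitor is bounded.}
We show by induction on runs that $w\in S(O_p)$ for every reachable $(p,w)$.
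For $(p_0,c)$ this follows from $c\in S(B)$ and (B3).
Transitions without a test are handled by (B4).
Suppose that $p\xrightarrow{\tau}p'$ is taken at $w\in S(O_p)$.
Then $\tau(w)$ holds, and $w$ is a main word in $S(B)$ by (B3).
As $w$ is not a conflict, $w\notin S(N_\tau)$, and (B4) gives $w\in S(O_{p'})$.

So all words written by the monitor are main words in $S(B)$.
No word of $\{a,b\}^*$ is in $S(B)$, since (B2) would then give $\varepsilon\in S(B)$.
Hence a main word has no proper prefix in $S(B)$.
Since $S(B)$ is finitely generated, it contains only finitely many main words.

\emph{The restriction is minimal.}
Let $S_0$ be a solution of $\Delta_0$ contained in the restriction of $S$.
Change $S$ by giving the variables of $\Delta_0$ their values under $S_0$, and by giving $F$ the value $S(B)\subseteq S(F)$.
Now (B1) holds because $c\in S(B)$ and its first disjunct applies.
The rules (B2)--(B5) still hold, as they mention no variable of $\Delta_0$.
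We have a solution contained in $S$, and so it equals $S$.
\end{proof}

\begin{lemma}[Completeness of the rules]
Every minimal solution $S_0$ of $\Delta_0$ under which the monitor is bounded extends to a minimal solution of $\Delta$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the finite set of reachable configurations and $V$ the set of their words.
Then $V$ consists of main words, contains $c$, and is closed under taking non-empty suffixes.
Extend $S_0$ to $S$ using the following finite generating sets:
\begin{itemize}
\item for $F$ and for $B$, the set $V$;
\item for $O_p$, the set $\{w\mid(p,w)\in\mathcal R\}$;
\item for $N_\tau$, the set of all $w$ such that $(p,w)\in\mathcal R$ and $(p',w)\notin\mathcal R$ for some transition $p\xrightarrow{\tau}p'$;
\item for $Z$, the set $\{a,c\}$.
\end{itemize}
Checking on generators shows that $S$ is a solution; in (B1) the first disjunct always applies.

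A main word belongs to $S(F)$, $S(B)$, $S(O_p)$ or $S(N_\tau)$ only if it is one of the listed generators.
At a listed generator $w$ of $S(N_\tau)$ the test $\tau$ fails, since otherwise $(p',w)$ would be reachable.
Hence no main word is a conflict of $S$.

Let $S'\subseteq S$ be a solution.
It agrees with $S_0$ on the variables of $\Delta_0$, because $S_0$ is minimal.
The main words in $S'(F)$ lie in $V$ and include $c$, so we can choose a longest one, $w$.
Neither $aw$ nor $bw$ is in $S'(F)$, and $w$ is not a conflict.
Thus (B1) gives $w\in S'(B)$, and (B2) gives $c\in S'(B)$.
By (B5), $S'(Z)=S(Z)$.

By (B3), $c\in S'(O_{p_0})$.
Since no main word is a conflict, induction on runs using (B4) gives $w\in S'(O_p)$ for all $(p,w)\in\mathcal R$.
Then $V\subseteq S'(B)\subseteq S'(F)$ by (B3) and (B2).
Finally, let $w$ be a listed generator of $S(N_\tau)$, with transition $p\xrightarrow{\tau}p'$.
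We have $w\in S'(O_p)$ and $w\notin S(O_{p'})$, so (B4) gives $w\in S'(N_\tau)$.
Therefore $S'=S$.
\end{proof}

\section{Computing with monitors}\label{s:machine}

We use counter machines that work on their first counter and then move it to the end.
Such a machine $M$ has $d\ge1$ counters and a finite set $Q$ of states, among them an initial state $q_0$ and a final state $q_{\mathit{fin}}$.
Every non-final state $q$ has two instructions,
\[
\mathit{zero}(q)\in Q\times\{0,1\},\qquad \mathit{pos}(q)\in Q\times\{-1,0,1\}.
\]
A step leads from $(q;m_1,\dots,m_d)$ to $(q';m_2,\dots,m_d,m_1+e)$, where $(q',e)$ is $\mathit{zero}(q)$ if $m_1=0$ and $\mathit{pos}(q)$ otherwise.
The machine \emph{accepts} $n$ if it reaches $q_{\mathit{fin}}$ from $(q_0;n,0,\dots,0)$.

Every r.e.\ set is, effectively, the halting set of an ordinary register machine with increments, decrements and zero tests \cite{Min}.
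Our machines simulate those by keeping the current rotation in the state and using steps with $e=0$ to reach the required counter.

We code a sequence of numbers by the word
\[
\tup{m_1,\dots,m_j}=a^{m_j}b\,\cdots\,a^{m_2}b\,a^{m_1}b,
\]
and call the $a^{m_i}$ its \emph{blocks}.
Writing $a$ on the left increases the last number, and writing $b$ appends a new number $0$.
Note that $\tup{m_i,\dots,m_j}$, the code of a \emph{final} part of the sequence, is a \emph{prefix} of the word.
So if it belongs to an ideal, then the whole word does, whatever was written earlier.

The computation of $M$ on $n$ determines states $q_t$ and numbers $x_1,x_2,\dots$ such that the configuration after $t$ steps is $(q_t;x_{t+1},\dots,x_{t+d})$.
We put
\[
w_t=\tup{x_1,\dots,x_{t+d}}\,c .
\]

\subsection{The rule system}

From now on $\Delta_0$ is the system in Figure~\ref{f:copy}, where $U_{d+1}$ stands for $W$.
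The variables $I$ and $J$ choose an input.
The variables $U_j$ enumerate tuples of counter values, until $H$ signals that a value is too large.
After each complete tuple, $W$ counts out one more block, and $E$ marks its end.
This block is meant to be a copy of the first number of the tuple, although the rules do not say so.

\begin{figure}[ht]
\begin{framed}
\begin{itemize}
\item[(C1)] $I(b)$;\quad $I(w)\to J(w)\vee I(aw)$.
\item[(C2)] $U_1(b)$;\quad $U_j(w)\to H(w)\vee U_j(aw)$;\quad $U_j(w)\to U_{j+1}(bw)$\quad($1\le j\le d$).
\item[(C3)] $W(w)\to E(w)\vee W(aw)$.
\end{itemize}
\end{framed}
\caption{The rule system $\Delta_0$}\label{f:copy}
\end{figure}

For $n,k\in\mathbb N$ define $S_{n,k}$ by the following generators, where $m_1,\dots,m_d$ range over $\{0,\dots,k\}$:
\[
\begin{array}{ll@{\qquad}ll}
I:&\tup{i}\ \ (i\le n), & J:&\tup{n},\\
U_j:&\tup{m_1,\dots,m_j}\ \ (j\le d), & H:&\tup{k},\\
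W:&\tup{m_1,\dots,m_d,i}\ \ (i\le m_1), & E:&\tup{m_1,\dots,m_d,m_1}.
\end{array}
\]

\begin{lemma}\label{l:standard}
$S_{n,k}$ is a minimal solution of $\Delta_0$.
\end{lemma}

\begin{proof}
Consider a disjunctive rule at a listed generator of $I$, $U_j$ or $W$.
Exactly one disjunct holds in $S_{n,k}$.
It is the first if the last number of the generator is $n$, $k$ or $m_1$, respectively, and the second otherwise.
The start facts and the rules $U_j(w)\to U_{j+1}(bw)$ hold as well, so $S_{n,k}$ is a solution.

A solution contained in $S_{n,k}$ must use the same disjunct at each of these generators that it contains.
Following the rules from the two start facts, we therefore find every listed generator in it.
\end{proof}

\subsection{The monitor}

The monitor $\mathcal A_M$ is given in Figure~\ref{f:monitor}.
Its states include $Q$ and further states $p_0,p_1,p_2,p_\infty$.
An edge labeled by a regular expression over letters and tests stands for a copy of a trim automaton for that expression.
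The copy has fresh \emph{inner} states and is attached by $\varepsilon$-transitions.
Expressions are executed from left to right, while the word being written grows to the left.
We abbreviate
\[
\alpha_j=(a\,U_j?),\qquad \beta=b\,\alpha_2^*\,b\,\alpha_3^*\cdots b\,\alpha_d^*,
\]
where $\beta=\varepsilon$ if $d=1$.
The states in $Q$ and the inner states of (M3)--(M5) are called \emph{simulation states}.

\begin{figure}[ht]
\begin{framed}
\begin{itemize}
\item[(M1)] From $p_0$ to $p_1$:\quad $b\,\alpha_1^*\,\beta\ \bigl(b\,\alpha_1^*\ E?\ \alpha_1\alpha_1^*\,\beta\bigr)^*$.
\item[(M2)] From $p_0$ to $p_2$:\quad $b\,\alpha_1^*\,\beta\ \bigl(b\,\alpha_1^*\ W^a?\ \beta\bigr)^*$.
\item[(M3)] From $p_0$ to $q_0$:\quad $b\,(a\,I?)^*\ J?\ b^{d-1}$.
\item[(M4)] From $q$ to $q'$, if $\mathit{zero}(q)=(q',e)$:\quad $b\ E?\ a^e$.
\item[(M5)] From $q$ to $q'$, if $\mathit{pos}(q)=(q',e)$:\quad $b\,(a\,W?)^*\ E^a?\ a^{e+1}$.
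\item[(M6)] From every simulation state to $p_\infty$:\quad $H?$.\qquad From $p_\infty$ to itself:\quad $a$.
\end{itemize}
\end{framed}
\caption{The monitor $\mathcal A_M$}\label{f:monitor}
\end{figure}

In (M1) and (M2), the initial part $b\,\alpha_1^*\beta$ and each iteration of the outer star are called \emph{rounds}.
A round writes $d$ blocks.
The edge (M1) detects copies that are too short, and (M2) detects copies that are too long.

\begin{example}
Let $d=1$ and $\tup1,\tup2\in S(U_1)$.
Suppose that $\tup{2,1}\in S(E)$, so that $S$ offers $1$ as the copy of $2$.
Then (M1) can write $\tup{2,2,\dots,2}c$ with any number of blocks, passing $E?$ in the middle of every block after the first.
Under $S_{n,k}$, on the other hand, the test $E?$ forces each block to be longer than the previous one, and the tests $U_1?$ admit only blocks of length at most $k$.
\end{example}

\section{Soundness}\label{s:sound}

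In this section $S$ is any solution of $\Delta_0$ under which $\mathcal A_M$ is bounded.
A tuple $\bar m=(m_1,\dots,m_d)$ is \emph{covered} if
\[
\tup{m_1,\dots,m_{j-1},i}\in S(U_j)\qquad\text{for all }1\le j\le d\text{ and }0\le i\le m_j .
\]

\begin{lemma}[Copying]\label{l:copy}
If $\bar m$ is covered, then $\tup{\bar m,i}\in S(W)$ for all $i\le m_1$, and $\tup{\bar m,m_1}\in S(E)$.
\end{lemma}

\begin{proof}
Consider runs of (M1) or (M2) in which every round writes the tuple $\bar m$.
At each test $U_j?$, the current word has a prefix $\tup{m_1,\dots,m_{j-1},i}$ with $i\le m_j$.
Since $\bar m$ is covered and $S(U_j)$ is an ideal, all these tests succeed.
In every round after the first, once the first block has reached length $i$, the current word has the prefix $\tup{\bar m,i}$.

Suppose that $\tup{\bar m,i}\in S(E)$ for some $i<m_1$.
Then (M1) can write the first block of every later round by $b\,\alpha_1^i\,E?\,\alpha_1^{m_1-i}$.
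It can thus perform arbitrarily many rounds, contrary to boundedness.
So there is no such $i$.
By (C2) we have $\tup{\bar m,0}\in S(W)$, and now (C3) gives $\tup{\bar m,i}\in S(W)$ for all $i\le m_1$.

Suppose that $\tup{\bar m,m_1+1}\in S(W)$.
Then (M2) can write the first block of every later round by $b\,\alpha_1^{m_1}\,W^a?$, again contrary to boundedness.
Hence (C3) gives $\tup{\bar m,m_1}\in S(E)$.
\end{proof}

\begin{theorem}\label{t:sound}
If $S$ is a minimal solution of $\Delta_0$ under which $\mathcal A_M$ is bounded, then $S(J)=\tup n\Sigma^*$ for some $n$ accepted by $M$.
\end{theorem}

\begin{proof}
If no word $\tup n$ were in $S(J)$, then (C1) would put all $\tup i$ into $S(I)$, and the loop of (M3) could be executed arbitrarily often.
So there is a least $n$ with $\tup n\in S(J)$.
By (C1), $\tup i\in S(I)$ for all $i\le n$.
The variables $I,J$ occur only in (C1), so replacing their values by those in $S_{n,0}$ gives a solution contained in $S$.
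By minimality, $S(J)=\tup n\Sigma^*$.

Assume that the computation of $M$ on $n$ is infinite.
We show by induction on $t$ that $\mathcal A_M$ reaches $(q_t,w_t)$ by a run that stays in simulation states after leaving $p_0$.
This contradicts boundedness.

For $t=0$, the edge (M3) can write $w_0=\tup{n,0,\dots,0}c$.

Suppose that we have such a run for $t$, and put $\bar m=(x_{t+1},\dots,x_{t+d})$.
Let $j\le d$ and $i\le m_j$.
The run writes one letter at a time, so it visits the word $\tup{x_1,\dots,x_{t+j-1},i}c$ in a simulation state.
This word is not in $S(H)$, since otherwise (M6) would make the monitor unbounded.
As $S(H)$ is an ideal, the prefix $\tup{m_1,\dots,m_{j-1},i}$ of this word is not in $S(H)$ either.
Starting from $U_1(b)$, the rules (C2) now show that $\bar m$ is covered.

We apply Lemma~\ref{l:copy}, noting that $\tup{\bar m,i}$ is a prefix of $a^ib\,w_t$.
If $m_1=0$, then $E?$ succeeds at $b\,w_t$, and (M4) writes a block of length $e$.
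If $m_1>0$, then (M5) can execute its loop $m_1-1$ times, pass $E^a?$, and write $e+1$ more letters.
In both cases the monitor follows the instruction used by $M$, and the new block has length $m_1+e=x_{t+d+1}$.
So it reaches $(q_{t+1},w_{t+1})$.
\end{proof}

\section{Completeness}\label{s:complete}

\begin{theorem}\label{t:complete}
Suppose that $M$ accepts $n$ and that all counter values in this computation are at most $k-2$.
Then $\mathcal A_M$ is bounded under $S_{n,k}$.
\end{theorem}

\begin{proof}
It is enough to bound the lengths of the words written.

Consider first a run in (M1) or (M2).
After each letter $a$ it must pass a test $U_j?$, which succeeds only if the current block has length at most $k$.
So no block grows beyond length $k+1$.
Let $\ell_1,\ell_2,\dots$ be the lengths of the first blocks of the completed rounds.
They lie in $\{0,\dots,k\}$.

When the first block of round $t+1$ has length $i$, the last $d+1$ numbers written are the $d$ numbers of round $t$, followed by $i$.
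At this point $E?$ succeeds only if $i=\ell_t$, and $W^a?$ succeeds only if $i+1\le\ell_t$.
In (M1) at least one letter $a$ follows the test $E?$, so $\ell_{t+1}>\ell_t$.
In (M2) the block ends at the test $W^a?$, so $\ell_{t+1}<\ell_t$.
In either case at most $k+1$ rounds are completed, which bounds the word.

Now consider a run through the simulation states.
In (M3), the tests $I?$ keep the block from growing beyond length $n+1$, and $J?$ succeeds only at length $n$.
So this edge can be completed only in $(q_0,w_0)$.

Suppose that the run is in $(q_t,w_t)$, where $q_t$ is not final.
At the word $a^ib\,w_t$, the test $E?$ succeeds exactly when $i=x_{t+1}$, and $W?$ succeeds exactly when $i\le x_{t+1}$.
Therefore (M4) can be completed only if $x_{t+1}=0$.
The edge (M5) can be completed only if $x_{t+1}>0$ and its loop is executed $x_{t+1}-1$ times.
In both cases the run arrives at $(q_{t+1},w_{t+1})$.
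An unfinished attempt writes at most one block, of length at most $x_{t+1}+1$.

All blocks written in simulation states are thus shorter than $k$, so $H?$ never succeeds and $p_\infty$ is not reached.
The computation of $M$ is finite, and no edge (M4) or (M5) leaves $q_{\mathit{fin}}$.
Hence these runs also write words of bounded length.
\end{proof}

\section{Undecidability and its limits}\label{s:undec}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $M$ accept $L$.
Let $\Delta$ consist of $\Delta_0$ and the facts and rules of Figure~\ref{f:bound} for $\mathcal A_M$, and put $\Gamma_L=\Gamma_\Delta$.
Assigning $\emptyset$ to $B$ and to all $O_p$, and $\Sigma\Sigma^*$ to all other variables, solves $\Delta$.
So $\Gamma_L$ is unifiable.

By Theorems~\ref{t:monitor} and~\ref{t:sound}, every minimal solution of $\Delta$ gives $J$ a value $\tup n\Sigma^*$ with $n\in L$.
Conversely, let $n\in L$.
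By Lemma~\ref{l:standard} and Theorems~\ref{t:complete} and~\ref{t:monitor}, $S_{n,k}$ extends to a minimal solution of $\Delta$ for every sufficiently large $k$.
Since $\kappa(\tup n)=r^nss$, Lemma~\ref{l:trans}(2) finishes the proof.
\end{proof}

\begin{corollary}\label{c:undec}
The following statements hold for \flbot, even if only unifiable pure problems with two role names are considered.
\begin{enumerate}
\item The minimal unifier problem is r.e.-complete, and hence undecidable.
\item There is no computable function $f$ such that every problem $\Gamma$ with a minimal unifier has one of role depth at most $f(|\Gamma|)$.
\item For some fixed problem and variable $J$, it is undecidable whether a given concept is the value of $J$ in a minimal unifier.
\end{enumerate}
\end{corollary}

\begin{proof}
The problem is r.e., since we can enumerate the unifiers and apply Theorem~\ref{t:test}.
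It is r.e.-hard, since $\Gamma_L$ has a minimal unifier exactly when $L\ne\emptyset$.
A function as in part~2 would leave only finitely many substitutions over the symbols of $\Gamma$ to be tested, contradicting part~1.
For part~3, take $\Gamma_L$ for an undecidable r.e.\ set $L$.
\end{proof}

For a fixed finite signature, consider the structure whose elements are the ground concepts, with the operations $\top,\bot,\sqcap,\forall r$, the constants, and the relation $\sqsubseteq$.
We call its first-order theory the \emph{theory of subsumption}.

The corresponding theory for \flo is decidable.
Indeed, the encoding of \cite{BN} turns concepts into tuples of finite languages.
After reversing all words, it interprets the theory in the weak monadic second-order theory of finitely many successors, which is decidable \cite{TW}.
In the presence of $\bot$, the answer depends on the number of role names.

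\begin{theorem}
With at least two role names, the $\exists^*\forall^*$-fragment of the theory of subsumption of \flbot is undecidable.
With one role name and any finite set of constants, the whole theory is decidable, and so is the minimal unifier problem.
\end{theorem}

\begin{proof}
Write $\Gamma(\bar X)$ for the conjunction of the subsumptions of $\Gamma$.
Over any signature containing its symbols, $\Gamma$ has a minimal unifier if and only if
\[
\exists\bar X\,\forall\bar Y\ \Bigl(\Gamma(\bar X)\wedge\Bigl(\Gamma(\bar Y)\wedge\bigwedge_i X_i\sqsubseteq Y_i\ \to\ \bigwedge_i Y_i\sqsubseteq X_i\Bigr)\Bigr).
\]
With Corollary~\ref{c:undec}, this proves the first statement.

Let $\mathbf R=\{r\}$.
Represent a ground concept $C$ by the sets
\[
K_A=\{i\in\mathbb N\mid\forall r^i.A\in[C]\},\qquad A\in\mathbf C\cup\{\bot\}.
\]
A tuple of sets represents a concept exactly when $K_\bot$ is upward closed and, for each constant $A$, $K_\bot\subseteq K_A$ and $K_A\setminus K_\bot$ is finite.
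By~\eqref{e:hom}, conjunction is componentwise union, $\forall r$ adds $1$ to all elements, and subsumption is reverse inclusion.
All of this, as well as the tuples for $\top$, $\bot$ and the constants, is effectively definable in the monadic second-order theory of $(\mathbb N,+1)$.
That theory is decidable \cite{Bue}.
Applying its decision procedure to the sentence above decides the minimal unifier problem.
\end{proof}

\section{Conclusions}\label{s:concl}

In \flo, a problem has a minimal unifier as soon as it is solvable.
After adding $\bot$, the existence of a minimal unifier is as hard as the halting problem, and two role names are both necessary and sufficient for this.

A tool can still check a proposed unifier in polynomial time, and the proof of Theorem~\ref{t:test} produces a weaker unifier whenever there is one.
However, no terminating procedure can return a minimal unifier for every problem that has one.

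Two related questions are left open.
The first is whether one can decide if a problem has a weakest unifier, that is, one below all others in $\preceq$.
The second is whether one can decide if every unifier of a problem can be weakened to a minimal one.

\begin{thebibliography}{99}

\bibitem{BBM} F.~Baader, S.~Borgwardt and B.~Morawska.
Computing minimal \el-unifiers is hard.
In \emph{Advances in Modal Logic 9}, 2012.

\bibitem{BK} F.~Baader and R.~K\"usters.
Unification in a description logic with inconsistency and transitive closure of roles.
In \emph{Proc.\ International Workshop on Description Logics}, 2002.

\bibitem{BM} F.~Baader and B.~Morawska.
Unification in the description logic \el.
\emph{Logical Methods in Computer Science} 6(3), 2010.

\bibitem{BN} F.~Baader and P.~Narendran.
Unification of concept terms in description logics.
\emph{Journal of Symbolic Computation} 31(3):277--305, 2001.

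\bibitem{Bue} J.~R.~B\"uchi.
On a decision method in restricted second order arithmetic.
In \emph{Logic, Methodology and Philosophy of Science}, Stanford University Press, 1962.

\bibitem{EG} T.~Eiter and G.~Gottlob.
On the computational cost of disjunctive logic programming: propositional case.
\emph{Annals of Mathematics and Artificial Intelligence} 15:289--323, 1995.

\bibitem{Min} M.~Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MM} B.~Morawska and D.~Marzec.
Solving unification in the description logic \flbot.
arXiv:2405.00912, 2024.

\bibitem{Paw} P.~Pawlowski.
Unification for modal logic K is undecidable. A short note.
arXiv:2612.01898, 2026.

\bibitem{TW} J.~W.~Thatcher and J.~B.~Wright.
Generalized finite automata theory with an application to a decision problem of second-order logic.
\emph{Mathematical Systems Theory} 2(1):57--81, 1968.

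\bibitem{WZ} F.~Wolter and M.~Zakharyaschev.
Undecidability of the unification and admissibility problems for modal and description logics.
\emph{ACM Transactions on Computational Logic} 9(4), 2008.

\end{thebibliography}
\end{document}
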